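\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A short proof of the correspondence between Forward-Backward SDEs and Backward Stochastic PDEs in utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mania and Tevzadze that links the FBSDE and the BSPDE of utility maximization, for a $C^3$ utility on the real line and a continuous filtration. Under the usual conditions of the It\^o--Ventzel formula, and when the denominators in the equations do not vanish, positive solutions of the BSPDE give decoupling fields of the FBSDE, and decoupling fields give solutions of the BSPDE. The solution obtained from a decoupling field is the derivative of the value function exactly when the forward components are optimal and the marginal utilities along them are martingales. An example shows that the martingale property alone is not enough.
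\end{abstract}

\section{Introduction}

Discounted prices of $d$ assets are modelled by a continuous semimartingale $S$ on a probability space $(\Omega,F_T,P)$ with filtration $(F_t)_{t\in[0,T]}$, $T<\infty$. The filtration satisfies the usual conditions and is continuous, that is, all its local martingales are continuous.

The investor has a bounded $F_T$-measurable endowment $H$ and a utility $U\in C^3(\R)$ with $U''<0$, $U'(-\infty)=\infty$, $U'(\infty)=0$ and
$$
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1<\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}.
$$
Put $\wt U(y)=\sup_x(U(x)-xy)$. Then $-\wt U'$ is the inverse function of $U'$ and is of class $C^2$.

Let $\mathcal M^a_U$ (resp.\ $\mathcal M^e_U$) consist of the absolutely continuous (resp.\ equivalent) local martingale measures $Q$ for $S$ with $E\wt U(dQ/dP)<\infty$. We assume $\mathcal M^e_U\ne\emptyset$. Then
$$
dS=dM+C\lambda\,dK,\qquad d\la M\ra=C\,dK,\qquad \int_0^T\|\lambda\|^2dK<\infty .
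$$
Here $M$ is a local martingale and $K$ is a continuous increasing process, which we enlarge when necessary. We write $(h,k)=h^{\top}C_tk$ and $\|h\|^2=(h,h)$. Equalities between integrands are meant $dK\,dP$-a.e.\ and, for vectors, in this seminorm.

Let $\Pi$ be the class of $S$-integrable $\pi$ for which $\int\pi\,dS$ is a supermartingale under every $Q\in\mathcal M^a_U$. The dynamic value function is
$$
V(t,x)=\esssup_{\pi\in\Pi}E\Big(U\Big(x+\int_t^T\pi\,dS+H\Big)\Big|F_t\Big).
$$
By Fenchel's inequality the positive part of the utility here is integrable. The class $\Pi$ is a convex cone, stable under multiplication by $1_A1_{(t,T]}$ for $A\in F_t$. Hence $V(t,\cdot)$ is finite, increasing and concave, and we take its continuous version. Asking in addition for an integrable terminal utility, as in \cite{MT18}, does not change $V$: restrict $\pi$ to the set where the conditional expectation exceeds $-n$. A wealth process $X=x+\int_s^\cdot\pi\,dS$ on $[s,T]$ is \emph{optimal} if $\pi1_{(s,T]}\in\Pi$ and $\pi$ attains $V(s,x)$.

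\medskip
{\bf Definition 1.} A random field $w(t,x)$ is a \emph{regular family of semimartingales} if the following hold (primes denote derivatives in $x$):

a) $w,w',w''$ are a.s.\ continuous in $(t,x)$;

b) there is a decomposition
\begin{equation}\label{dec}
dw(t,x)=b(t,x)\,dK_t+\varphi(t,x)\,dM_t+L(dt,x),
\end{equation}
which can be differentiated in $x$ term by term, where $L(\cdot,x)$ is a local martingale orthogonal to $M$ and $d\la L(\cdot,x),L(\cdot,y)\ra=\ell(t,x,y)\,dK$;

c) $b,b',\varphi,\varphi',\ell,\ell_x,\ell_{xy}$ are continuous in the space variables, and the suprema over compact sets of $|b|,|b'|,\|\varphi\|^2,\|\varphi'\|^2,|\ell|,|\ell_x|,|\ell_{xy}|$ are a.s.\ $K$-integrable.

\medskip
The definition in \cite{MT18} lists the differentiability requirements. The continuity and the local bounds are the usual conditions for the It\^o--Ventzel formula and the line integrals used there; compare C4)--C6) in \cite{MT10}. Jumps of $K$ are treated in Remark 2.

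The formula in question \cite[Theorem 3.3.1]{Ku} states that for regular $w$ and $dX=\pi\,dS$,
\begin{equation}\label{iv}
dw(t,X_t)=\big[b+(\pi,\lambda w'+\varphi')+\tfrac12w''\|\pi\|^2\big]dK+(\varphi+w'\pi)\,dM+L(dt,X_t),
\end{equation}
with all fields evaluated at $(t,X_t)$. The line integral $\int L(dt,X_t)$ is a local martingale orthogonal to $M$, with bracket $\int\ell(t,X_t,X_t)\,dK$.

Dynamic programming \cite{MT03,MT10} leads to a BSPDE for $V$. Its differentiated form, for an unknown $v$ that plays the role of $V'$, is
\begin{equation}\label{pde}
dv(t,x)=\frac12\Big(\frac{\|\varphi+\lambda v\|^2}{v'}\Big)'dK+\varphi\,dM+L(dt,x),\qquad v(T,x)=U'(x+H).
\end{equation}
It comes with the wealth equation
\begin{equation}\label{sde}
dX_t=p(t,X_t)\,dS_t,\quad X_s=x,\qquad\text{where}\quad p=-\frac{\varphi+\lambda v}{v'}.
\end{equation}

Horst, Hu, Imkeller, R\'eveillac and Zhang \cite{HH}, and then Santacroce and Trivellato \cite{ST} for semimartingales, described the optimal wealth by an FBSDE instead. With $\alpha=(U'/U'')(X+Y)$ and $\beta=(U'''/U'')(X+Y)$, it reads
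\begin{align}
dY&=\big(\alpha\lambda-\tfrac12\beta\alpha^2\lambda+Z,\lambda\big)dK-\tfrac12\beta\,d\la N\ra+Z\,dM+dN,\quad Y_T=H,\label{fy}\\
dX&=-(\alpha\lambda+Z)\,dS,\quad X_s=x,\label{fx}
\end{align}
where $N$ is a local martingale orthogonal to $M$.

Mania and Tevzadze \cite[Theorem 1]{MT18} connected the two descriptions. They pass from the BSPDE to the FBSDE by expanding $\wt U'(V'(t,X_t))$ and comparing terms; see \cite{NS} and \cite[Proposition 6.1]{LSZ} for analogues in other models. Their converse, the only proof of it we know, needs a second expansion. It also needs continuity of the forward component jointly in the initial and the current time, a differentiation lemma from \cite{MT03}, and a duality argument for which they refer to \cite{S01}.

Our first aim is a simpler proof. We show that each system is equivalent, along a wealth process, to the same linear equation, so that one computation serves both directions. The continuity of the flow and the differentiation lemma are replaced by one use of the Burkholder--Davis--Gundy inequality. The duality argument is replaced by monotone convergence.

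The linear equation itself is well known: it is that of a state price density. It is derived for $U'(X+Y)$ in \cite[Remark 3.3]{HH} and for $V'(t,X_t)$ in \cite{EM,MT18}. Adding the forward equation to the backward one appears, for complete markets, in \cite[Remark 3.8]{HH}. Perturbing an optimizer by scaling is a familiar device of convex duality; see \cite{KS}.

Our second aim is to settle a point in the statement. In \cite{MT18} the component $X$ is introduced as the optimal wealth, but optimality is not among the listed hypotheses of the converse. We list it, and use it only to identify $v$ with $V'$. Section 3, which is not needed for the proof, shows that this identification is false without optimality, and that optimality holds whenever the identification does.

\section{From BSPDE (\ref{pde})--(\ref{sde}) to FBSDE (\ref{fy})--(\ref{fx}) and back}

{\bf Definition 2} (cf.\ \cite{FI,MT18}). A random field $u$ is a \emph{decoupling field} of (\ref{fy}), (\ref{fx}) if $u(T,x)=H$ and, for all $(s,x)$, the system has a solution $(Y,Z,N,X)$ on $[s,T]$ with $Y_t=u(t,X_t)$. We write $X^{s,x}$ for its forward component. The field is \emph{regular} if it satisfies Definition 1.

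Restricting these solutions to $[s,\tau]$ gives the form of the definition used in \cite{MT18}. Below, $b,\varphi,L$ are the coefficients of $v$ in (\ref{dec}). The condition that $v'$ has no zeros is the one under which (\ref{pde}) and (\ref{sde}) make sense.

\medskip
{\bf Theorem 1.} {\it Let the market and the utility be as in Section 1.

a) Let $v>0$ be a regular family of semimartingales that solves (\ref{pde}), and let $v'$ have no zeros. (One may take $v=V'$ whenever $V'$ has these properties.) Then for every $(s,x)$ equation (\ref{sde}) has a unique solution $X$ on $[s,T]$. Together with
\begin{equation}\label{yzn}
Y=-\wt U'(v)-X,\quad Z=\lambda v\,\wt U''(v)+\frac{\varphi+\lambda v}{v'},\quad dN=-\wt U''(v)\,L(dt,X_t),
\end{equation}
where the fields are evaluated at $(t,X_t)$, it solves (\ref{fy}), (\ref{fx}). Moreover, $u(t,x)=-\wt U'(v(t,x))-x$ is a decoupling field.

b) Let $u$ be a regular decoupling field, put $v(t,x)=U'(x+u(t,x))$, and let $v'$ have no zeros. Then $v$ solves (\ref{pde}), each $X=X^{s,x}$ solves (\ref{sde}), and
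\begin{equation}\label{rel}
\begin{gathered}
v(t,X_t)=U'(X_t+Y_t),\qquad L(dt,X_t)=U''(X_t+Y_t)\,dN_t,\\
\varphi(t,X_t)=(Z_t+\alpha_t\lambda_t)\,v'(t,X_t)-\lambda_tU'(X_t+Y_t).
\end{gathered}
\end{equation}
If in addition, for every $(s,x)$, the wealth $X^{s,x}$ is optimal and $U'(X+Y)$ is a martingale on $[s,T]$, then $v=V'$.}

\medskip
{\it Proof.} We compare both systems with the equation
\begin{equation}\label{lin}
dR=-R\lambda\,dM+dO,\qquad O\ \text{a local martingale orthogonal to }M.
\end{equation}

{\it Step 1: the FBSDE.} Let $Y$ be a continuous semimartingale, let $N$ be a local martingale orthogonal to $M$, and let (\ref{fx}) hold. We claim:

\smallskip
(A) {\it $Y$ has the dynamics (\ref{fy}) if and only if $R=U'(X+Y)$ satisfies (\ref{lin}) with $dO=U''(X+Y)\,dN$.}
\smallskip

Put $\xi=X+Y$ and $dm=-\alpha\lambda\,dM+dN$. When (\ref{fx}) is added to (\ref{fy}), $Z$ cancels and (\ref{fy}) becomes $d\xi=dm-\frac12\beta\,d\la m\ra$. Equation (\ref{lin}) with the stated $O$ is $dR=U''(\xi)\,dm$. Either equation makes $m$ the martingale part of $\xi$, so that $\la\xi\ra=\la m\ra$. They are therefore equivalent by It\^o's formula $dR=U''(\xi)(d\xi+\frac12\beta\,d\la\xi\ra)$.

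\medskip
{\it Step 2: the BSPDE.} We use only these properties of $v$: the decomposition (\ref{dec}), condition a) of Definition 1, what c) says about $b,\varphi,\varphi'$, and formula (\ref{iv}). In part a) they hold by assumption.

In part b) they pass from $w=x+u$ to $v=f(w)$, where $f=U'\in C^2$. Indeed, if $w$ has coefficients $b_0,\varphi_0,L_0,\ell_0$, then by It\^o's formula $v$ has coefficients
$$
b=f'(w)b_0+\tfrac12f''(w)\big(\|\varphi_0\|^2+\ell_0\big),\quad \varphi=f'(w)\varphi_0,\quad L(dt,x)=f'(w)L_0(dt,x),
$$
with $\ell_0$ taken on the diagonal. So the right side of (\ref{iv}) for $v$ is
$$
f'(w)\,dw(t,X_t)+\tfrac12f''(w)\big(\|\varphi_0+w'\pi\|^2+\ell_0\big)dK=df(w(t,X_t)).
$$

Now define
$$
g=b+(p,\lambda v'+\varphi')+\tfrac12v''\|p\|^2=b-\frac12\Big(\frac{\|\varphi+\lambda v\|^2}{v'}\Big)' .
$$
The dynamics (\ref{pde}) says that $g(\cdot,x)=0$ for each $x$. Since $g$ is continuous in $x$, the exceptional set can be chosen independent of $x$.

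In (\ref{iv}) the integrand of $dM$ is $\varphi+v'\pi=-\lambda v+v'(\pi-p)$. When $\pi=p(t,X_t)$, the integrand of $dK$ is $g(t,X_t)$. By uniqueness of the decomposition we obtain, for $dX=\pi\,dS$:

\smallskip
(B) {\it $R_t=v(t,X_t)$ satisfies (\ref{lin}) if and only if $\pi_t=p(t,X_t)$ and $g(t,X_t)=0$. In that case $dO=L(dt,X_t)$.}

\medskip
{\it Step 3: a bound for the wealth equation.} The functions $v,v',v'',1/v'$ are a.s.\ bounded on compact sets, so
$$
\int_0^T\sup_{|y|\le n}\big(\|p(t,y)\|^2+\|p'(t,y)\|^2\big)dK_t<\infty\quad\text{for all }n.
$$
Under this local Lipschitz condition, (\ref{sde}) has a unique solution up to its explosion time \cite[Section 3.4]{Ku}.

Fix $Q\in\mathcal M^e_U$, $x\in\R$ and $c>0$, and put
$$
\Gamma_t=\int_0^t\sup_{|y-x|\le1}\|p(r,y)\|^2dK_r,\qquad \tau=\inf\{t:\Gamma_t\ge c\}\wedge T.
$$
Then $\Gamma$ is continuous, $\Gamma_\tau\le c$, and $Q(\tau=T)\to1$ as $c\to\infty$. Before explosion, a solution of (\ref{sde}) is a $Q$-local martingale with
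\begin{equation}\label{gam}
1_{\{|X-x|\le1\}}\,d\la X\ra\le d\Gamma .
\end{equation}

\medskip
a) Explosion is excluded by the standard Lyapunov test. Take $\psi\in C^2(\R)$ with $\psi\ge0$ and $\psi(y)=|y|$ for $|y|\ge1$, and let $\zeta_n=\inf\{t\ge s:|X_t-x|=n\}$. By It\^o's formula and (\ref{gam}),
$$
n\,Q(\zeta_n\le\tau)\le E^Q\psi\big(X_{(\zeta_n\wedge\tau)\vee s}-x\big)\le\psi(0)+\tfrac c2\max|\psi''| .
$$
Letting $n\to\infty$ and then $c\to\infty$ shows that $X$ exists on $[s,T]$.

Since $g=0$, (B) shows that $R_t=v(t,X_t)$ satisfies (\ref{lin}) with $dO=L(dt,X_t)$. As $\wt U''(R)=-1/U''(X+Y)$, the definitions (\ref{yzn}) mean precisely that
$$
U'(X+Y)=R,\qquad -(\alpha\lambda+Z)=p(t,X_t),\qquad U''(X+Y)\,dN=dO.
$$
So (\ref{fx}) holds, and (A) gives the dynamics (\ref{fy}). Finally, $Y_t=u(t,X_t)$ by construction, and $u(T,x)=H$ by the terminal condition in (\ref{pde}).

\medskip
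b) Let $X=X^{s,x}$. By (A), $R_t=v(t,X_t)=U'(X_t+Y_t)$ satisfies (\ref{lin}). Then (B) gives (\ref{sde}), the relations (\ref{rel}), and $g(t,X_t)=0$. Also $v(T,x)=U'(x+H)$.

To get $g(t,x)=0$, we restart the wealth at $x$ at the times $t_k=kT/n$. Put $X^n_0=x$ and $X^n_t=X^{t_k,x}_t$ for $t_k<t\le t_{k+1}$. Then $g(t,X^n_t)=0$ for every $n$.

Stop $X^{t_k,x}-x$ at time $t_{k+1}\wedge(\tau\vee t_k)$, or earlier if its modulus reaches $1$. By (\ref{gam}), the stopped process has bracket at most $\Delta_k=\Gamma_{t_{k+1}\wedge\tau}-\Gamma_{t_k\wedge\tau}$. The Burkholder--Davis--Gundy inequality gives, with an absolute constant $\kappa$,
$$
E^Q\Big(1\wedge\sup_{t\le\tau}|X^n_t-x|^4\Big)\le\kappa\,E^Q\sum_k\Delta_k^2\le\kappa c\,E^Q\max_k\Delta_k .
$$
The right side tends to $0$ as $n\to\infty$, because $\Gamma_{\cdot\wedge\tau}$ is continuous and bounded. Since $c$ is arbitrary, a subsequence of $X^n$ converges a.s.\ to $x$, uniformly on $[0,T]$. By continuity of $g$ in $x$ we get $g(\cdot,x)=0$, which is (\ref{pde}).

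It remains to prove the last assertion. Let $X=x+\int_s^\cdot\pi\,dS$ be optimal and let $R$ be a martingale. Put $G=X_T-x$ and $\eta=X_T+H$. Then $U(\eta)$ is integrable, $R_T=U'(\eta)$, and $E(R_T|F_s)=v(s,x)$. For $a\ne0$ and $0<\varepsilon\le1$, using the strategy $(1-\varepsilon)\pi$ with the capital $x+\varepsilon a$ gives
$$
\frac{V(s,x+\varepsilon a)-V(s,x)}{\varepsilon}\ge E\Big(\frac{U(\eta+\varepsilon(a-G))-U(\eta)}{\varepsilon}\Big|F_s\Big).
$$
At $\varepsilon=1$ the quotient on the right is the integrable variable $U(x+a+H)-U(\eta)$. By concavity it increases to $R_T(a-G)$ as $\varepsilon\downarrow0$, and $R_TG\le U(\eta)-U(x+H)$. Monotone convergence yields
$$
a\,V'_\pm(s,x)\ge a\,v(s,x)-E\big(U(\eta)-U(x+H)\,\big|\,F_s\big),
$$
where $V'_\pm$ are the one-sided derivatives and $\pm$ is the sign of $a$. Divide by $|a|$ and let $a\to\pm\infty$. This gives $V'_+(s,x)\ge v(s,x)\ge V'_-(s,x)$, and concavity forces equality. The equality holds a.s.\ for all rational $x$. It extends to all $x$ because $V'_\pm(s,\cdot)$ are monotone and $v(s,\cdot)$ is continuous. \qed

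\medskip
{\bf Remark 1.} Our $v,\varphi,L$ are denoted by $V',\varphi',L'$ in \cite{MT18}, and (\ref{pde}) is equation (18) there. Our formula for $Z$ agrees with (30) of \cite{MT18}. In (22) of that paper, $\wt U'(V')$ is a misprint for $V'\wt U''(V')$.

\medskip
{\bf Remark 2.} One may allow a predictable $K$ with jumps. Suppose that in Definition 1 the map $t\mapsto w(t,\cdot)\in C^2(\R)$ is only right-continuous with left limits, and that neither $v'$ nor its left limit has zeros. Formula (\ref{iv}) remains valid (cf.\ \cite[Proposition 2.2]{MT10}). To see this, stretch each jump of $K$ into a time interval on which $M$, $L$ and $X$ are constant and $w$ is interpolated linearly.

At a jump of $K$ we have $C=0$, $\ell=0$ and $b=\Delta w/\Delta K$. So (\ref{iv}) merely equates jumps there, a property that passes to $f(w)$. The process $\Gamma$ is still continuous, and the rest of the proof is unchanged. In part b) it gives $g=0$ at the jumps too, so $v$ is continuous after all.

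\section{The optimality assumption in Theorem 1 b)}

In this section we show that the last assertion of Theorem 1 fails without optimality, and that its hypotheses are necessary. The example uses a suicide strategy in the sense of Harrison and Pliska \cite{HP}. For non-uniqueness in the BSDEs of utility maximization see also \cite{FMW}.

\medskip
{\bf Example.} Let $S=W$ be a Brownian motion in its own filtration, $H=0$ and $U(x)=-e^{-x}$. Then $\lambda=0$, and $V(t,x)=U(x)$ by Jensen's inequality. Let $B$ be the process $1+\int_0^t(T-r)^{-1/2}dW_r$ stopped at its first zero. This zero a.s.\ occurs before $T$, since $\int_0^T(T-r)^{-1}dr=\infty$. Thus $B=1+\int h\,dW$ is a nonnegative continuous local martingale on $[0,T]$ with $B_T=0$.

The field $u(t,x)=-B_t$ is a regular decoupling field, with
$$
X^{s,x}_t=x+B_t-B_s,\qquad Y=-B,\qquad Z=-h,\qquad N=0 .
$$
The process $U'(X_t+Y_t)=e^{B_s-x}$ is constant on $[s,T]$. It is integrable because $\la B\ra_s$ is bounded for $s<T$, so it is a martingale. The strategy $h1_{(s,T]}$ even belongs to $\Pi$ and has integrable terminal utility. In agreement with Theorem 1, $v(t,x)=e^{B_t-x}$ solves (\ref{pde}). However,
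$$
v(0,x)=e^{1-x}\ne e^{-x}=V'(0,x).
$$
So Theorem 1 b) of \cite{MT18} is false if $V$ is read as the value function and $X$ is not required to be optimal.

\medskip
{\bf Theorem 2.} {\it In the setting of Section 1, let $u$ be a regular decoupling field, put $v(t,x)=U'(x+u(t,x))$, and let $v'$ have no zeros. Then $v=V'$ if and only if, for every $(s,x)$, the wealth $X^{s,x}$ is optimal and $U'(X+Y)$ is a martingale on $[s,T]$.}

\medskip
{\it Proof.} Sufficiency is part of Theorem 1. For necessity we use two known facts, which hold for any continuous price process under the assumptions of Section 1.

First, $E\wt U(y\,dQ/dP)<\infty$ for all $y>0$ and $Q\in\mathcal M^a_U$ \cite[Proposition 4.1]{S01}. Second, by \cite[Theorem 1.8 and its proof]{OZ}, there are $\hat\pi\in\Pi$, $\hat Q\in\mathcal M^e_U$ and $\hat y>0$ such that $\hat X=x+\int\hat\pi\,dS$ satisfies
$$
U'(\hat X_T+H)=\hat y\,\frac{d\hat Q}{dP},\qquad E^{\hat Q}\hat X_T=x .
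$$

Apply these facts to the price process $S-S_{\cdot\wedge s}$, taking $\hat\pi=0$ on $[0,s]$. Martingale measures for $S$ are martingale measures for this process, so $\hat\pi$ lies in the original class $\Pi$. The martingale $\hat R_t=E(U'(\hat X_T+H)|F_t)$ satisfies (\ref{lin}) on $[s,T]$. Also $\hat R\hat X$ is a martingale, since $\hat X$ is a $\hat Q$-supermartingale with constant mean.

Fix $t\ge s$. We paste densities at time $t$, as is usual in dynamic duality (cf.\ \cite{OZ}). Let $\rho$ be the density process of some measure in $\mathcal M^e_U$, and let $A=\{1/n\le\rho_t/\hat R_t\le n\}$. Then
$$
1_A\,\rho_t\hat R_T/\hat R_t+1_{A^c}\,\rho_T
$$
is the density of an equivalent martingale measure for $S$. This measure is in $\mathcal M^e_U$, because on $A$ the convex function $\wt U$ of its density is at most $\max\{\wt U(\hat R_T/n),\wt U(n\hat R_T)\}$. As $n$ is arbitrary,
$$
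E\Big(\hat R_T\int_t^T\pi\,dS\,\Big|\,F_t\Big)\le0\qquad\text{for all }\pi\in\Pi .
$$

Put $J=E(U(\hat X_T+H)|F_t)$. The tangent inequality for $U$ at $\hat X_T+H$ now gives
$$
V(t,y)\le J+\hat R_t\,(y-\hat X_t),\qquad y\in\R .
$$
Using the strategy $\hat\pi$, we also have $V(t,y)\ge J$ on $\{y\ge\hat X_t\}$. By continuity in $y$, $V(t,\hat X_t)=J$. For $t=s$ this says that $\hat X$ is optimal. For every $t\ge s$ it shows that $\hat R_t$ is a supergradient of $V(t,\cdot)$ at $\hat X_t$.

If $v=V'$, it follows that $\hat R_t=v(t,\hat X_t)$. By (B), $\hat X$ solves (\ref{sde}). The uniqueness in Step 3 gives $\hat X=X^{s,x}$, and then $U'(X+Y)=\hat R$. \qed

\medskip
{\bf Remark 3.} Take $s=0$ in the construction of $\hat X$ and $\hat R$, which does not involve $u$. Set $X=\hat X$, $Y=-\wt U'(\hat R)-\hat X$, $Z=-\hat\pi-\alpha\lambda$ and $dN=dO/U''(X+Y)$. By (A) this is a solution of (\ref{fy}), (\ref{fx}), which recovers the existence statement in the Corollary of \cite{MT18}.

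\end{document}
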